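# On the limits of cube-root compression in large critical convolutional recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lone critical unit answers a weak resonant input of amplitude $\alpha$ with an amplitude close to $(2\alpha)^{1/3}$. For a unitary convolutional network of $N$ units forced at one site, Chandra and Magnasco found resonances of height about $(\alpha/N)^{1/3}$, which vanishes as the layer grows. We determine how much compression a large layer can keep when its kernel is the exponential of a fixed, non-scalar generator of finite range $r$. In one dimension the smallest exponent at a fixed frequency is $r/(3r-1)$. In two dimensions, for small $\alpha$, a layer of side at least $1/\alpha$ and a bandwidth below $2\pi$, no single-site signal of root-mean-square amplitude $\alpha$ produces a root-mean-square response above $C\,(r^2\alpha/\log(1/\alpha))^{1/3}$. For every $r$ an explicit kernel attains this up to an absolute factor, and wider bands change only the constant in the bound. In three or more dimensions explicit kernels recover the cube root as $\alpha\to0$, with a constant arbitrarily close to that of the lone unit, which no unitary kernel exceeds.

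## I. Background

Critical oscillators compress their inputs. At a Hopf bifurcation the resonant response grows as the cube root of the forcing, a law used to explain the dynamic range of hearing [1,2]. Coupling can change the exponent: along a one-way, non-normal chain it is divided by three at each stage [3].

Unitary recurrent networks [4] make every mode critical at once, and Magnasco [5] showed how to build convolutional ones. Chandra and Magnasco [6] studied their dynamics, and [7] used them to route waves. For a tone of amplitude $\alpha$ and frequency $\theta$ injected at one of $N$ sites, [6, Sec. IV D] proposes the steady state

$$R^*=\mathscr F^{-1}\left[\frac{\alpha}{(1+\epsilon)e^{i\theta}-\tilde U}\right],\qquad \epsilon\propto(\alpha/N)^{2/3},\tag{1}$$

where $\tilde U$ is the Fourier transform of the kernel and the law for $\epsilon$ comes from simulations. An isolated resonance then has height of order $(\alpha/N)^{1/3}$. This leaves open whether any local kernel can keep the cube root when $N\to\infty$ is taken before $\alpha\to0$.

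The relevant earlier mathematics concerns linear equations. For $D\ge2$, some nontrivial finitely supported convolution equation on $\mathbb Z^D$ has a nonzero $\ell^p$ solution exactly when $p>2D/(D-1)$. This is due to Puls and to Linnell and Puls [8,9], building on [10]; see [11] for a Euclidean counterpart. On finite lattices, bounds that use only the size of the Fourier support gain nothing at the endpoint exponent [12].

Here we show that the driven nonlinear network is governed by an approximate version of that problem with $p=4$, which puts planar layers exactly at the endpoint. At a fixed frequency the cube root can survive only in three or more dimensions, and there it does for suitable kernels. In the plane we find the exact order of the loss, both in the amplitude and in the range of the kernel, and we prove the bound for arbitrary signals.

## II. The Model

The layer is $(\mathbb Z/L\mathbb Z)^D$, with $N=L^D$ complex units. From any initial state it evolves by

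$$Z_{n+1}=\phi(U\otimes Z_n+s_n\delta),\qquad \phi(w)=\frac{w}{\sqrt{1+|w|^2}}.\tag{2}$$

Here $\otimes$ is convolution, $U\otimes$ is unitary, $\delta$ is the unit mass at the origin, and $\phi$ acts on each element.

Write $\langle a_n\rangle=\limsup_{T\to\infty}T^{-1}\sum_{n=1}^Ta_n$. A *signal of amplitude $\alpha>0$* is any sequence with $\langle|s_n|^2\rangle\le\alpha^2$, and a *tone* is the signal $s_n=\alpha e^{in\theta}$. The *response* is the largest root-mean-square activity in the layer,

$$M=\max_x\,\langle|Z_n(x)|^2\rangle^{1/2}.$$

A kernel is *local, of range $r$*, if $U=e_\otimes^A$ with $A$ anti-Hermitian, supported in $[-r,r]^D$, independent of $L$, and not a multiple of $\delta$. Equivalently, $\tilde U=e^{i\omega}$, where the dispersion relation $\omega(k)$ is a nonconstant real trigonometric polynomial of degree at most $r$ in each variable. Constant $\omega$ is excluded because it leaves the units uncoupled. We set

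$$\nu=1+\lfloor(\max\omega-\min\omega)/2\pi\rfloor ,$$

so that $\nu=1$ when the bandwidth is below $2\pi$.

### A. Notation

Norms $\|a\|_p$ use counting measure, and $|x|=\sum_i|x_i|$. The Fourier transform is $\tilde a(k)=\sum_xa(x)e^{-ik\cdot x}$. The array $a^\dagger(x)=\overline{a(-x)}$ has transform $\overline{\tilde a}$. The Laplacian $\Delta$ has transform $\sum_i(2\cos k_i-2)$.

We often build a summable array on $\mathbb Z^D$ and *fold* it onto the layer by adding the values at sites congruent modulo $L$. Folding samples the Fourier transform, respects convolutions, and does not increase $\|\cdot\|_1$. Before folding, a local kernel decays faster than any power.

Constants $c,C>0$ may depend on the kernel, but never on $\alpha$ or $L$. Those called absolute depend on nothing.

## III. Basic analysis

### A. Energy balance

Let $q(z)=\phi^{-1}(z)-z=z\,[(1-|z|^2)^{-1/2}-1]$. This has the phase of $z$, and the binomial series gives

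$$\frac{|z|^3}{2}\le|q(z)|\le\frac{|z|^3}{2(1-|z|^2)}.\tag{3}$$

By Eq. (2), the array $F_n=U\otimes Z_n-Z_{n+1}$ equals $q(Z_{n+1})-s_n\delta$. Unitarity gives $\|Z_n\|_2^2=\|Z_{n+1}+F_n\|_2^2$. Expanding the square and using Eq. (3),

$$\|Z_{n+1}\|_4^4+\|F_n\|_2^2\le\|Z_n\|_2^2-\|Z_{n+1}\|_2^2+2|s_n||Z_{n+1}(0)|.$$

On averaging over time the first two terms on the right telescope. Cauchy–Schwarz then gives

$$M^4\le\langle\|Z_n\|_4^4\rangle\le2\alpha M,\qquad\langle\|F_n\|_2^2\rangle\le2\alpha M.\tag{4}$$

**Result 1.** *For every unitary kernel and every signal of amplitude $\alpha$, $M^3\le2\alpha$.*

### B. The steady state under a tone

Put $V=e^{-i\theta}U$. In the rotating frame $Z_n=e^{i(n-1)\theta}z_n$ the dynamics becomes $z\mapsto\phi(V\otimes z+\alpha\delta)$.

The real Jacobian of $\phi$ has singular values $(1+|w|^2)^{-1/2}$ and $(1+|w|^2)^{-3/2}$, both less than 1 for $w\ne0$. The map therefore strictly decreases Euclidean distances, and its image lies in the compact set $\|z\|_\infty\le1$. A strictly distance-decreasing self-map of a compact metric space has a unique fixed point, which attracts every orbit [13].

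Call this fixed point $z$, and write

$$q=q(z),\qquad w=z+q=V\otimes z+\alpha\delta,\qquad B=\delta-V,\qquad X=\|z\|_4.$$

Then $M=\|z\|_\infty\le X$, and with Eq. (4),

$$B\otimes z+q=\alpha\delta,\qquad X^4\le2\alpha M,\qquad X^3\le2\alpha.\tag{5}$$

For tones we assume from now on that $\alpha\le1/16$. Then $M\le1/2$, so Eq. (3) gives $\|q\|_{4/3}\le X^3$ and $|w|\le\frac54|z|$.

### C. A variational formula for the response

Take any array $v$ with $v(0)=1$. Convolving the first equation in (5) with $v$ and applying Hölder's inequality at the origin gives

$$\alpha\le\|q\|_{4/3}\|v\|_4+X\|B\otimes v\|_{4/3}.\tag{6}$$

This use of test functions follows the capacity method for semilinear equations [14]. It shows that $\alpha\le H(X)$, where

$$H(t)=\min_{v(0)=1}\left(t^3\|v\|_4+t\,\|B\otimes v\|_{4/3}\right).$$

The reverse inequality holds up to a constant, because the steady state supplies its own test function. Since $\|z\|_2=\|w-\alpha\delta\|_2$,

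$$2\alpha\operatorname{Re}w(0)-\alpha^2=\|w\|_2^2-\|z\|_2^2\ge X^4.\tag{7}$$

Suppose first that $X\le2\alpha$. Equation (7) gives $|z(0)|\ge2\alpha/5$, and Eq. (5) gives $\|B\otimes z\|_{4/3}\le3\alpha$. The choice $v=z/z(0)$ yields $H(X)\le5\alpha X/|z(0)|\le25\alpha$.

If $X>2\alpha$, add to the wave its time reverse:

$$y=z+(V\otimes z)^\dagger=z+(w-\alpha\delta)^\dagger.$$

Then $\|y\|_4\le3X$. Because $|\tilde V|=1$,

$$\tilde B\tilde y=\tilde B\tilde z-\overline{\tilde B\tilde z}=\overline{\tilde q}-\tilde q.$$

The source has cancelled, and $\|B\otimes y\|_{4/3}\le2X^3$. Equation (7) gives $\operatorname{Re}y(0)\ge X^4/\alpha-X^3\ge X^4/(2\alpha)$. The choice $v=y/y(0)$ yields $H(X)\le10\alpha$.

**Result 2.** *For every unitary kernel, every layer size and every tone with $\alpha\le1/16$,*

$$\alpha\le H(\|z\|_4)\le25\,\alpha.$$

Since $H(t)/t$ is nondecreasing, this convex minimization determines $\|z\|_4$ within a factor of 25.

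We will use the following consequence. Suppose that

$$v(0)=1,\qquad\|v\|_4^4\le E,\qquad\|B\otimes v\|_{4/3}\le\lambda\,\alpha^{2/3}E^{1/12}.$$

With $t=X\alpha^{-1/3}E^{1/12}$, Eq. (6) implies $1\le t^3+\lambda t$, so $t\ge1/(1+\lambda)$. Together with $M\ge X^4/(2\alpha)$ this gives

$$M^3\ge\frac{1}{8(1+\lambda)^{12}}\,\frac{\alpha}{E}.\tag{8}$$

A resonant plane wave has $E=N$ and $\lambda=0$, which recovers the height in Eq. (1) as a lower bound. To improve on it we need nearly resonant arrays with smaller $E$.

### D. Truncating a resonant wave

Consider a local kernel, and a probability measure $\mu$ on wavevectors such that all derivatives of $\tilde B$ of order less than $m$ vanish on its support. Suppose that

$$\psi(x)=\int e^{ik\cdot x}d\mu(k)\quad\text{satisfies}\quad|\psi(x)|\le C(1+|x|)^{-(D-1)/2}.\tag{9}$$

For $D=1$ this is automatic. For $D\ge2$ it holds whenever $\mu$ has a smooth, compactly supported density on a smooth hypersurface of nonzero Gaussian curvature [15, Ch. VIII, §3].

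Fix a smooth $\chi$, supported in the open cube of side 1 centered at the origin, with $0\le\chi\le1=\chi(0)$. For $1\le\ell\le L$ let $v(x)=\chi(x/\ell)\psi(x)$. Its support folds onto the layer without overlap, so $v(0)=1$.

The vanishing of $\tilde B$ means that $\sum_yB(y)\,y^\beta\,\psi(x-y)=0$ on $\mathbb Z^D$ for every multi-index with $|\beta|<m$. Let $\chi_m(x,y)$ be the Taylor polynomial in $y$, of degree $m-1$, of $\chi((x-y)/\ell)$. Then

$$B\otimes v=\sum_yB(y)R_y,\qquad R_y(x)=\psi(x-y)\left[\chi\!\left(\frac{x-y}{\ell}\right)-\chi_m(x,y)\right].$$

The bracket is at most $C(|y|/\ell)^m$ in size. It vanishes outside two open cubes of side $\ell$, so folding at most doubles the norm of $R_y$. By Eq. (9), on any set of $O(\ell^D)$ sites $\psi$ has $4/3$-norm at most $C\ell^{3D/4-(D-1)/2}$. Summing against the rapidly decaying $B(y)$, we obtain on the layer

$$\|B\otimes v\|_{4/3}\le C\,\ell^{(D+2)/4-m}.\tag{10}$$

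## IV. Results

### A. One dimension: the exact exponents

Consider a local kernel with $D=1$, and a frequency $\theta_0$ for which $\tilde B_0=1-e^{i(\omega-\theta_0)}$ has zeros. Call them $k_j$, call their orders $m_j$, and let $m=\max_jm_j$. Put

$$\ell=\alpha^{-2/(3m-2)},\qquad\text{so that}\qquad\alpha=\ell^{1-3m/2}.$$

Assume $L\ge\ell$, and force at a frequency with $|\theta-\theta_0|\le b\ell^{-m}$, where $b$ is fixed. For $b$ large enough this window always contains an exact resonance of the finite layer, since each $k_j$ lies within $\pi/L$ of an allowed wavenumber. In this subsection constants may also depend on $\theta_0$ and $b$. Note that $\|B-B_0\|_1\le C\ell^{-m}$.

For the lower bound, let $\mu$ be the point mass at a zero of order $m$. Then $\|v\|_4^4\le2\ell$. Equation (10) for $B_0$, together with $\|v\|_{4/3}\le C\ell^{3/4}$, gives

$$\|B\otimes v\|_{4/3}\le C\ell^{3/4-m}=C\alpha^{2/3}\ell^{1/12}.$$

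By Eq. (8), $M\ge c(\alpha/\ell)^{1/3}=c\,\ell^{-m/2}$.

For the upper bound we invert $B_0$ approximately. With $\rho=e^{-1/\ell}$ and $\xi_j=e^{-i(k-k_j)}$, define $f$ and $g$ by

$$1-\tilde f=\prod_j\left(\frac{1-\xi_j}{1-\rho\xi_j}\right)^{m_j},\qquad\tilde g=\frac{1-\tilde f}{\tilde B_0}.$$

We estimate both with one observation. A sequence on $x\ge0$ bounded by $(1+x)^ne^{-x/\ell}$ is bounded by $C\ell^ne^{-x/2\ell}$. Since $L\ge\ell$, its folded $p$-norm is then at most $C\ell^{n+1/p}$.

Each factor $(1-\xi_j)/(1-\rho\xi_j)$ is the transform of $\delta-e_j$, where $e_j(x)=(1-\rho)\rho^{x-1}e^{ik_jx}$ for $x\ge1$ and $e_j(x)=0$ otherwise. We have $\|e_j\|_1\le1$ and $\|e_j\|_{4/3}\le C\ell^{-1/4}$. Expanding the product and using Young's inequality gives $\|f\|_{4/3}\le C\ell^{-1/4}$.

Next, $\tilde g$ is a fixed smooth function times $\prod_j(1-\rho\xi_j)^{-m_j}$. By partial fractions, this product has coefficients supported on $x\ge0$ and bounded by $C(1+x)^{m-1}\rho^x$. Hence $\|g\|_p\le C\ell^{m-1+1/p}$ for $1\le p\le\infty$.

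Now $\delta=f_1+B\otimes g$, where $f_1=f+(B_0-B)\otimes g$ still obeys $\|f_1\|_{4/3}\le C\ell^{-1/4}$. By Eq. (5), $z=f_1\otimes z+\alpha g-g\otimes q$, and therefore

$$M\le C\left(X\ell^{-1/4}+\alpha\ell^{m-1}+X^3\ell^{m-3/4}\right).$$

Write $M=t\ell^{-m/2}$ and use $X^4\le2\alpha M$. The inequality becomes $t\le C(t^{1/4}+1+t^{3/4})$, so $t\le C$.

**Result 3.** *For a local kernel in one dimension, with $m$ and $\ell$ as above, every tone with $\alpha\le1/16$ and $|\theta-\theta_0|\le b\ell^{-m}$ satisfies*

$$c\,\alpha^{m/(3m-2)}\le M\le C\,\alpha^{m/(3m-2)}\qquad\text{for all }L\ge\ell.$$

If $\tilde B_0$ has no zeros, then $B_0$ has a summable inverse, and Eq. (5) gives $M\le C\alpha$ at $\theta=\theta_0$. Otherwise $m\le2r$, because $\omega-\omega(k_j)$ has at most $2r$ zeros counted with multiplicity. Equality holds for $A=i\Delta^r$ at $\theta_0=0$. *At a fixed frequency, the smallest exponent available to range $r$ is therefore $r/(3r-1)$.*

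In particular, on a long ring the diffractive kernel $e_\otimes^{i\Delta}$ of [6] has a response of order $\alpha$ inside its band and of order $\sqrt\alpha$ at the band edges.

### B. Two dimensions: a bound for all signals

Consider a local kernel with $D=2$ and any signal of amplitude $\alpha$. Set

$$d=\nu r,\qquad\Lambda=\min(L,1/\alpha),\qquad J=\tfrac18\log\Lambda,$$

and take $\Lambda$ large in terms of the kernel. For each frequency $\theta$ we construct a filter that passes the nearly resonant wavevectors and yet has a small weighted norm. All constants will be uniform in $\theta$.

Choose $\eta>0$ so that $[\min\omega-\eta,\max\omega+\eta]$ has length less than $2\pi\nu$. This interval contains at most $\nu$ points $\theta_j$ of $\theta+2\pi\mathbb Z$. Let

$$\Pi(k)=\prod_j(\omega(k)-\theta_j),$$

with the empty product equal to 1. This is a trigonometric polynomial of degree at most $d$ in each variable. It satisfies $|\Pi|\le C|e^{i\theta}-\tilde U|$, because the point of $\theta+2\pi\mathbb Z$ nearest to $\omega(k)$ either is some $\theta_j$ or is at distance at least $\eta$.

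Fix a smooth nonincreasing $\Psi$ with $|\Psi'|\le2$, equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. Our filter is a logarithmic cutoff, of the kind familiar from potential theory:

$$\tilde f=\Psi\left(J^{-1}\log|\Pi|\right).$$

It equals 1 wherever $|\Pi|\le\Lambda^{-1/4}$, so it is smooth and its third derivatives are $O(\Lambda^{3/4})$. Consequently

$$|1-\tilde f|\le C\Lambda^{1/4}|e^{i\theta}-\tilde U|,\qquad|f(x)|\le C\Lambda^{3/4}|x|^{-3}\quad(x\in\mathbb Z^2\setminus\{0\}).\tag{11}$$

The main estimate is

$$\sum_{x\in\mathbb Z^2}(1+|x|)\,|f(x)|^2\le\frac{12\,d}{J}.\tag{12}$$

To prove it, freeze $k_2$, write $k=k_1$, and let $h(k)=\tilde f(k,k_2)$. For smooth real periodic functions with Fourier coefficients $a_n,b_n$, the classical Douglas formula reads

$$\mathcal E(a,b):=\sum_n|n|a_n\overline{b_n}=\iint\frac{(a(k)-a(k'))(b(k)-b(k'))}{|e^{ik}-e^{ik'}|^2}\,\frac{dk\,dk'}{(2\pi)^2}.$$

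If $\Pi$ vanishes on the whole line, then $h=1$ and $\mathcal E(h,h)=0$. Otherwise we factor $\Pi$ to get

$$u:=\log|\Pi|=\text{const}+\sum_j\log|1-\zeta_je^{ik}|,\qquad|\zeta_j|\le1,$$

with at most $2d$ terms.

Suppose first that all $|\zeta_j|<1$. Since $h$ is a nonincreasing, $(2/J)$-Lipschitz function of $u$, the double integral gives $\mathcal E(h,h)\le(2/J)\,\mathcal E(h,-u)$. Expanding each logarithm in its Fourier series,

$$\mathcal E\left(h,-\log|1-\zeta e^{ik}|\right)=\frac12\int h(k)\left(\frac{1-|\zeta|^2}{|1-\zeta e^{ik}|^2}-1\right)\frac{dk}{2\pi}\le\frac12.$$

The last step holds because $0\le h\le1$ and the Poisson kernel is positive with mean 1. Thus $\mathcal E(h,h)\le2d/J$.

If some $|\zeta_j|=1$, replace every $\zeta_j$ by $t\zeta_j$, both in $u$ and in $h=\Psi(u/J)$, and let $t\uparrow1$. The coefficients $h_n$ converge by dominated convergence, and Fatou's lemma preserves the bound.

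Integrating over $k_2$, and then exchanging the two variables, we obtain $\sum_x|x||f(x)|^2\le4d/J$.

It remains to bound $f(0)$. Wherever $\tilde f\ne0$, some $|\omega-\theta_j|$ is at most $\Lambda^{-1/(8\nu)}$. The level sets of $\omega$ have measure zero, so its distribution function is uniformly continuous. For large $\Lambda$, uniformly in $\theta$, the filter therefore vanishes on at least half of the torus of wavevectors. Cauchy–Schwarz and Parseval then give $|f(0)|^2\le\frac12\sum_x|f(x)|^2$. Hence $\sum_x|f(x)|^2\le8d/J$, which proves Eq. (12).

Now let $Y$ be any array on the layer, extended periodically to $\mathbb Z^2$. Write $Y=f\otimes Y+(\delta-f)\otimes Y$, and split the first convolution at $|x|=\Lambda/2$. We bound its near part by Cauchy–Schwarz and Eq. (12), and its far part by Cauchy–Schwarz and Eq. (11). We bound the second convolution by its 2-norm on the layer, using Parseval and Eq. (11). This gives

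$$\begin{aligned}|Y(0)|^2\le{}&\frac{288\,d}{\log\Lambda}\sum_{|x|<\Lambda/2}\frac{|Y(x)|^2}{1+|x|}+C\Lambda^{1/2}\sum_{|x|\ge\Lambda/2}\frac{|Y(x)|^2}{|x|^3}\\&+C\Lambda^{1/2}\,\|e^{i\theta}Y-U\otimes Y\|_2^2.\end{aligned}\tag{13}$$

The weights in Eq. (13) do not depend on $\theta$, which is what allows us to treat arbitrary signals. Let $x_0$ be a site attaining $M$, apply Eq. (13) to

$$Y_\theta(x)=T^{-1/2}\sum_{n=1}^Te^{-in\theta}Z_n(x_0+x),$$

and average over $\theta\in[0,2\pi]$. By Parseval, each $|Y_\theta(x)|^2$ becomes a time average. The last squared norm becomes $T^{-1}\sum_{n=1}^{T-1}\|F_n\|_2^2+O(N/T)$.

The sites with $|x|<\Lambda/2$ are distinct in the layer, and for large $\Lambda$ the sum of $(1+|x|)^{-2}$ over them is at most $4\log\Lambda$. Therefore

$$\sum_{|x|<\Lambda/2}\frac{|Z_n(x_0+x)|^2}{1+|x|}\le2\sqrt{\log\Lambda}\;\|Z_n\|_4^2.$$

Letting $T\to\infty$ and using Eq. (4),

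$$M^2\le576\,d\,\sqrt{\frac{2\alpha M}{\log\Lambda}}+C\Lambda^{-1/2}M^2+C\Lambda^{1/2}\alpha M.$$

We may assume $M^3\ge\alpha/\log\Lambda$, since otherwise the bound below already holds. As $\alpha\le1/\Lambda$, we then have $\Lambda^{1/2}\alpha/M\le\Lambda^{-1/6}(\log\Lambda)^{1/3}$. For large $\Lambda$ the last two terms add up to at most $M^2/2$, and we can solve for $M$.

**Result 4.** *For every local kernel in two dimensions there is a $\Lambda_0$ such that, whenever $\min(L,1/\alpha)\ge\Lambda_0$, every signal of amplitude $\alpha$ satisfies*

$$M^3\le C_0\,\frac{(\nu r)^2\,\alpha}{\log\min(L,1/\alpha)},$$

*with the absolute constant $C_0=2\cdot1152^2$.*

### C. Two dimensions: kernels that reach the bound

To match Result 4 we want a whole curve of resonant wavevectors on which the group velocity vanishes. Consider

$$\omega_0(k)=\left(\tfrac12\cos\tfrac{k_1}2\,\sin\tfrac{k_2}2-\sin\tfrac{k_1}2\,\cos\tfrac{k_2}2\right)^2.$$

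This takes values in $[0,1]$ and has degree 1 in each variable, so its generator is a $3\times3$ stencil. It vanishes, together with its gradient, on the curve $\tan(k_2/2)=2\tan(k_1/2)$.

That curve is not straight, so it contains an arc of nonzero curvature. Fix a smooth, compactly supported probability density $\mu_0$ on the arc. The corresponding wave obeys $|\psi_0(x)|^4\le C_1(1+|x|)^{-2}$, with $C_1$ absolute.

To gain the factor $r^2$, we superpose copies of this wave that interfere destructively away from the origin. For $r\ge3$ choose an odd prime $p\in[r/2,r]$, and for $r\le2$ take $p=1$. We place the copies along a parabola modulo $p$, as in the Erdős–Turán construction of Sidon sets [16]:

$$\omega(k)=\prod_{j=0}^{p-1}\omega_0(k-\kappa_j),\qquad\kappa_j=\frac{2\pi}{p}\,(j,j^2).\tag{14}$$

This is a local kernel of range $r$ with $\nu=1$.

Force it at $\theta=0$; adding a constant to $\omega$ would move the resonance to any other frequency. Let $\mu$ be the average of the translates of $\mu_0$ by the $\kappa_j$. Section III D applies with $m=2$, and

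$$\psi(x)=\psi_0(x)S(x),\qquad S(x)=\frac1p\sum_{j=0}^{p-1}e^{2\pi i(jx_1+j^2x_2)/p}.$$

Unless $x\in p\mathbb Z^2$, the Gauss sum $S(x)$ has modulus $0$ or $p^{-1/2}$. Take $\ell=1/\alpha\le L$. Treating the sites of $p\mathbb Z^2$ separately,

$$\|v\|_4^4\le1+\frac{C_1}{p^2}\sum_{0<|x|\le\ell}\frac1{|x|^2}+C_1\sum_{0<|x|\le\ell}\frac1{|px|^2}\le\frac{C_2\log(1/\alpha)}{r^2}=:E.$$

Here $C_2$ is absolute, provided $\alpha$ is small in terms of $r$.

Equation (10) gives $\|B\otimes v\|_{4/3}\le C\alpha$, which is below $\alpha^{2/3}E^{1/12}$ for small $\alpha$. So Eq. (8) applies with $\lambda=1$.

**Result 5.** *There is an absolute $c_0>0$ such that, for every $r\ge1$, the kernel (14) forced by the tone $\theta=0$ satisfies*

$$M^3\ge c_0\,\frac{r^2\alpha}{\log(1/\alpha)}\qquad\text{for all }\alpha\le\alpha_0(r)\text{ and }L\ge1/\alpha.$$

For bandwidth below $2\pi$ and $L\ge1/\alpha$, Result 4 is thus sharp in both $\alpha$ and $r$.

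### D. Three or more dimensions: the cube root returns

Let $D\ge3$, and consider the generator $i(\Delta+2\delta)^{D-1}$, where the power is a convolution power. Its dispersion relation $\omega_0$ vanishes to order $m=D-1$ on the surface $\sum_i(1-\cos k_i)=1$. Within $(-\pi,\pi)^D$ this surface is smooth and compact, so it has nonzero Gaussian curvature near its point farthest from the origin. Choose $\mu_0$ there, with $\psi_0$ obeying Eq. (9).

For an integer $p\ge1$, let $\omega$ be the product of the translates of $\omega_0$ by all points of $\frac{2\pi}p\{0,\dots,p-1\}^D$. Let $\mu$ be the average of the corresponding translates of $\mu_0$. Then $\psi$ equals $\psi_0$ on $p\mathbb Z^D$ and vanishes elsewhere. Since $2(D-1)>D$,

$$\|v\|_4^4\le E_p:=1+C_D\,p^{-2(D-1)},$$

with $C_D$ depending only on $D$.

Take $\theta=0$ and $\ell=1/\alpha\le L$. Equation (10) gives $\|B\otimes v\|_{4/3}\le C\alpha^{(3D-6)/4}\le C\alpha^{3/4}$. From Eqs. (3) and (6),

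$$\alpha\le\frac{X^3E_p^{1/4}}{2(1-M^2)}+CX\alpha^{3/4}.$$

Since $M\le X\le(2\alpha)^{1/3}$, the last term is $o(\alpha)$ and $M\to0$ as $\alpha\to0$, uniformly in $L$. Therefore $X^3\ge(2-o(1))\,\alpha E_p^{-1/4}$, and Eq. (5) gives

$$M^3\ge\frac{X^{12}}{8\alpha^3}\ge(2-o(1))\,\frac{\alpha}{E_p}.$$

Already $p=1$ gives a cube root with a constant independent of the layer size, and $E_p\to1$ as $p\to\infty$.

**Result 6.** *For every $D\ge3$ and $\varepsilon>0$ there is a local kernel whose response to the tone $\theta=0$ satisfies*

$$(2-\varepsilon)\,\alpha\le M^3\le2\alpha$$

*for all sufficiently small $\alpha$ and all $L\ge1/\alpha$.*

### E. Relaxation times

At the steady state of a tone, the singular values of Sec. III B are all at least $(1-M^2)^{3/2}$. Since $M\le1/2$, the number of steps needed to shrink any infinitesimal perturbation by a factor $e$ satisfies

$$\tau\ge\frac{-2}{3\log(1-M^2)}\ge\frac1{2M^2}.$$

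For a local kernel, a fixed frequency, small $\alpha$ and a large enough layer, Secs. IV A and IV B therefore give

$$\tau\ge c\,\alpha^{-2r/(3r-1)}\quad(D=1),\qquad\tau\ge c\left(\frac{\log(1/\alpha)}{\alpha}\right)^{2/3}\quad(D=2).$$

Both exceed the single-unit law $\tau\propto\alpha^{-2/3}$ of [6] by a diverging factor. We do not claim that these two bounds are sharp.

## V. Conclusions

Ripples on a pond lose height as the inverse square root of their distance from the source. If the loss at each point goes as the fourth power of the height, as it does under $\phi$, then every doubling of the radius absorbs the same power. This is the origin of the logarithm in Results 4 and 5. In three dimensions the distant shells together absorb a finite amount, and a suitably designed layer loads the source like a bounded number of units.

For local kernels in large layers, the factor $N$ in the resonance height $(\alpha/N)^{1/3}$ of [6] can thus be reduced, at a fixed frequency, to order $\alpha^{-1/(3r-1)}$ on a ring. In the plane it can be reduced to order $r^{-2}\log(1/\alpha)$, for bandwidth below $2\pi$, and in higher dimensions to a constant. None of these orders can be improved.

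These statements concern weak inputs at a single site of a one-channel layer. We have not optimized $C_0$, and Result 4 improves on Result 1 only for extremely small $\alpha$. The optimal kernels we construct are tuned, since their group velocity vanishes at resonance. For any other kernel, Result 2 reduces the size of the steady state to a convex minimization.
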